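# The Statistical Price of Truthful Trust Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Ramchurn and Jennings tie the truthfulness of post-execution verification to multilinear aggregation of trust. We ask how much of the agents' knowledge survives this restriction. In our model, agents have private stakes in the allocation and evaluate payments by their own opinions. Opinions are calibrated and conditionally independent, and base rates are known.

We show that multilinearity squares the size of the crowd. To reach a fixed accuracy with agents of skill $\Delta$, it needs $\Theta(1/\Delta^2)$ of them, whereas $\Theta(1/\Delta)$ are needed without incentives. If success never hurts the requester, an explicit non-multilinear aggregation is truthfully implementable for any number of interdependent tasks and needs only $O(1/\Delta)$ agents.

For a known requester valuation, we then find the exact exponent at which welfare loss can be guaranteed to fall with total skill, among deterministic truthful mechanisms that avoid dominated allocations. At base rate $1/2$ it is about $0.2346$, whereas Bayesian aggregation without incentives attains $1/2$.

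## 1 Introduction

A requester who hands out tasks to unreliable workers would like to know who is going to succeed. This knowledge is usually spread over many agents, each of whom knows little and may care who gets the work. Post-execution verification (PEV) addresses the incentive problem by letting payments depend on observed outcomes (Porter et al. 2008). Ramchurn et al. (2009) combined it with *trust*, an aggregate of all agents' opinions, for weighted averages. Zhao, Ramchurn and Jennings (2015) enlarged this class. They state that the trust-based mechanism is truthful exactly when valuations and aggregations are multilinear.

That statement leaves open whether the permitted aggregations are accurate. Averages are known to be underconfident (Ranjan and Gneiting 2010), but the multilinear class is much larger and includes smooth versions of every voting rule. How many agents does it need in order to predict a failure? Can another truthful mechanism manage with fewer?

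The closest work is by Cai et al. (2013). They show that a function of reported beliefs can be added to a truthfully maximised welfare objective exactly when it is convex in each agent's belief. Their characterisation concerns incentives, and we use it as the starting point for a study of accuracy. York, Dahleh and Parkes (2021) implement monotone aggregations for separate decisions and weighted averages for coupled decisions, when agents have no stakes. Wüthrich, York and Parkes (2023) allow stakes, and bound the manipulation that remains when only beliefs are reported. To our knowledge, the best accuracy compatible with exact truthfulness has not been determined in this setting.

We study deterministic mechanisms for agents who act on their own opinions. The opinions are calibrated and conditionally independent, with a known base rate $\mu$. We first show that a multilinear aggregation effectively replaces each agent's skill $\Delta_i$ by $\Delta_i^2$ (Theorem 1). For monotone valuations, a different aggregation removes this loss up to a factor depending on $\mu$, however the tasks interact (Theorems 2 and 3).

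We then determine the cost of truthfulness itself. For a known monotone valuation, a welfare loss of at most $e^{-\kappa^*(\mu)\sum_i\Delta_i}$ per task can be guaranteed, where $\kappa^*(\mu)$ solves an explicit equation. No truthful mechanism that avoids dominated allocations guarantees a larger exponent over all such opinion distributions (Theorems 4–6).

For example, let $\mu=1/2$ and let every opinion be $0.45$ or $0.55$. To reach error $0.1$ in the sense defined below, a majority vote needs about 270 agents, and the best multilinear aggregation needs about 27,000 (both by the normal approximation). For the truthful aggregation of Theorem 4, 1,280 agents suffice.

## 2 The Model

There are agents $N=\{1,\dots,n\}$, a finite set $J$ of tasks and a finite set $T$ of allocations. A task is a piece of work together with the worker who would do it. Allocation $\tau$ executes the tasks in $J(\tau)\subseteq J$. Task $j$ has an outcome $s_j\in\{0,1\}$, which is observed only if $j$ is executed.

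The requester has a known valuation $v(\tau,s)\in[0,1]$ that depends on $s$ only through $J(\tau)$. For $q\in[0,1]^J$, we write $s\sim q$ for independent outcomes with success probabilities $q_j$, and put $v(\tau,q)=\mathbb E_{s\sim q}v(\tau,s)$. The valuation is **monotone** if it is nondecreasing in every $s_j$.

Agent $i$ has a private type $\theta_i=(c_i,p_i)\in\mathbb R^T\times[0,1]^J$. Here $c_i(\tau)$ is her stake in allocation $\tau$, such as minus her cost of working, and $p_{ij}$ is her opinion of the probability that task $j$ succeeds. We write $c(\tau)=\sum_i c_i(\tau)$.

An **aggregation** for task $j$ is a function $f_j:[0,1]^n\to[0,1]$. It yields the trust $\rho_j=f_j(p_{1j},\dots,p_{nj})$. It is **multilinear** if it is affine in each argument, and **separately convex** if it is convex in each argument.

### 2.1 Solution Concepts

A mechanism maps reports $\hat\theta$ deterministically to an allocation $\tau=\pi(\hat\theta)$. It charges agent $i$ an amount $x_i(\hat\theta,s)$, which may depend on the observed outcomes. Her utility is
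$$c_i(\tau)-\mathbb E_{s\sim p_i}\,x_i(\hat\theta,s).$$

**Definition 1.** A mechanism is **truthful** if reporting the true type is a dominant strategy. Aggregations $(f_j)$ are **implementable** for $v$ if some truthful mechanism always maximises $v(\tau,\rho)+c(\tau)$.

Thus an agent evaluates payments by her own opinion and does not revise it in the light of other reports, as in Cai et al. (2013) and York et al. (2021). Section 7.1 explains why this is the setting in which multilinearity is a real constraint.

**Definition 2.** A mechanism is **undominated** if it never chooses $\tau$ when some $\tau'$ satisfies $v(\tau',s)+c(\tau')>v(\tau,s)+c(\tau)$ for all $s$.

Every mechanism that implements an aggregation is undominated, because $v(\tau,\rho)$ is an average over $s$.

### 2.2 Measuring Accuracy

Consider one task and drop its index. Its outcome has a known base rate $\Pr(s=1)=\mu\in(0,1)$. An **opinion model** is a joint law of $(s,p_1,\dots,p_n)$ in which the opinions are independent given $s$ and are calibrated, that is, $\Pr(s=1\mid p_i)=p_i$. We take all supports to be finite. The mechanism does not know the opinion model.

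Let $\mathbb E_1$ and $\mathbb E_0$ denote expectation given $s=1$ and $s=0$. The **skill** of agent $i$ and the **total skill** are
$$\Delta_i=\mathbb E_1p_i-\mathbb E_0p_i,\qquad I=\sum_i\Delta_i .$$
Skill is the coefficient of discrimination of Tjur (2009). By calibration, the two conditional laws of $p_i$ have densities $p_i/\mu$ and $(1-p_i)/(1-\mu)$ with respect to its unconditional law. Hence $\mathbb Ep_i=\mu$ and
$$\operatorname{Var}p_i=\mu(1-\mu)\Delta_i,\qquad \mathbb E_1p_i=\mu+(1-\mu)\Delta_i,\qquad \mathbb E_0p_i=\mu-\mu\Delta_i. \tag{1}$$

The **error** of an aggregation is
$$\operatorname{err}(f)=\mathbb E_1(1-f)+\mathbb E_0f.$$
A constant aggregation has error $1$, and a perfect one has error $0$.

With several tasks, each has its own opinion model, base rate $\mu_j$ and total skill $I_j$. The **loss** of a mechanism compares it with a planner who knows the outcomes, at the worst stakes:
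$$\operatorname{loss}(\pi)=\mathbb E\,\sup_{(c_i)}\Big[\max_\tau\big(v(\tau,s)+c(\tau)\big)-v(\pi(\theta),s)-c(\pi(\theta))\Big].$$
If $\pi$ maximises $W_\tau(p)+c(\tau)$ for some scores $W_\tau$, then
$$\operatorname{loss}(\pi)\le\mathbb E\Big[\max_\tau\big(v(\tau,s)-W_\tau\big)+\max_\tau\big(W_\tau-v(\tau,s)\big)\Big]. \tag{2}$$
Since $|v(\tau,\rho)-v(\tau,s)|\le\sum_j|\rho_j-s_j|$, a mechanism implementing $(f_j)$ has loss at most $2\sum_j\operatorname{err}(f_j)$.

### 2.3 Payments and Convexity

The next two lemmas adapt the scoring-rule and menu arguments of Cai et al. (2013).

**Lemma 1.** *Suppose that for all $\tau$, $i$ and $p$ there is a multilinear function $y$ of the coordinates in $J(\tau)$ such that $y(q)\le W_\tau(q,p_{-i})$ for all $q\in[0,1]^J$, with equality at $q=p_i$. Then some truthful mechanism always maximises $W_\tau(p)+c(\tau)$.*

*Proof.* Let $\tau$ maximise the reported objective, and take the function $y$ belonging to $(\tau,i,\hat p)$. For an arbitrary function $h_i$, charge
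$$x_i=h_i(\hat\theta_{-i})-\sum_{k\ne i}\hat c_k(\tau)-y(s).$$
By multilinearity, $\mathbb E_{s\sim p_i}y(s)=y(p_i)$. So any report gives $i$ utility at most
$$\max_{\tau'}\Big[W_{\tau'}(p_i,\hat p_{-i})+c_i(\tau')+\sum_{k\ne i}\hat c_k(\tau')\Big]-h_i(\hat\theta_{-i}),$$
and the true report attains this bound. ∎

The two **basic instances** have one task and two allocations. The allocation *run* executes the task. The allocation *idle* executes nothing and has value $0$. In the positive instance $v(\text{run},s)=s$, and in the negative instance $v(\text{run},s)=1-s$. For these instances we consider only types with $c_i(\text{idle})=0$, and write $c_i$ for $c_i(\text{run})$.

**Lemma 2.** *For a truthful undominated mechanism on a basic instance, the function*
$$F(p)=\sup\Big\{-\sum_i c_i:\ \pi(c,p)=\text{run}\Big\}$$
*is a separately convex aggregation.*

*Proof.* The mechanism runs if $\sum_i c_i>0$ and idles if $\sum_i c_i<-1$. Therefore $0\le F\le1$.

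Fix $i$ and the others' reports. Agent $i$ can obtain either allocation. By truthfulness, all her reports that lead to idle carry the same payment, which we normalise to zero. Let $G(q)$ be the supremum of $-\mathbb E_{s\sim q}x_i$ over her reports that lead to run. It is finite, because a type with opinion $q$ and a sufficiently negative stake is assigned idle. It is convex, as a supremum of affine functions.

Truthfulness forces run when $c_i+G(p_i)>0$ and idle when $c_i+G(p_i)<0$. Hence
$$F(p)=\sup_{c_{-i}}\Big[G(p_i)-\sum_{k\ne i}c_k\Big],$$
where $G$ depends on $(c_{-i},p_{-i})$. This is convex in $p_i$. ∎

We obtain the counterpart in our model of the characterisation of Zhao et al.

**Proposition 1.** *Multilinear aggregations are implementable for every valuation. An aggregation that is implementable in both basic instances is multilinear.*

*Proof.* If the $f_j$ are multilinear, then $v(\tau,\rho)$ is multilinear in $p_i$ and serves as $y$ in Lemma 1. Conversely, Lemma 2 gives $F=f$ in the positive instance and $F=1-f$ in the negative one. Both are separately convex, so $f$ is multilinear. ∎

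## 3 Failure of Multilinear Aggregation

A multilinear aggregation behaves as if each agent tossed a coin biased by her opinion and reported only the toss. For a weakly informed agent, this destroys most of her information.

**Theorem 1.** *Let $\sigma=\sqrt{\mu(1-\mu)}$ and $S=\sum_i\Delta_i^2$. In every opinion model:*

1. *every aggregation has error at least $1-\sqrt I/\sigma$;*
2. *every multilinear aggregation has error at least $1-\sqrt S/\sigma$;*
3. *some multilinear aggregation, depending only on $\mu$ and the skills, has error at most $2e^{-S/2}$.*

*Proof.* Consider any observations $X_1,\dots,X_n$ that are independent given $s$. Let $D_i^1$ and $D_i^0$ be the densities of the conditional laws of $X_i$ with respect to its unconditional law. Since $\mu D_i^1+(1-\mu)D_i^0=1$, at every point one of them is at least $1$. The Hellinger affinity $A_i=\mathbb E\sqrt{D_i^1D_i^0}$ therefore satisfies
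$$2(1-A_i)=\mathbb E\Big(\sqrt{D_i^1}-\sqrt{D_i^0}\Big)^2\le\mathbb E(D_i^1-D_i^0)^2 .$$
By the standard bound on total variation in terms of affinity, every $[0,1]$-valued function $g$ of the observations satisfies
$$(\mathbb E_1g-\mathbb E_0g)^2\le1-\prod_iA_i^2\le 2\sum_i(1-A_i)\le\sum_i\mathbb E(D_i^1-D_i^0)^2. \tag{3}$$

For part 1, take $X_i=p_i$. Then $D_i^1-D_i^0=(p_i-\mu)/\sigma^2$, whose second moment is $\Delta_i/\sigma^2$ by (1). Now use $\operatorname{err}(f)=1-(\mathbb E_1f-\mathbb E_0f)$.

For part 2, draw coins $X_i\in\{0,1\}$ with means $p_i$, independently given $(s,p)$. These coins are independent given $s$. Multilinearity gives $f(p)=\mathbb E[f(X)\mid s,p]$, so $f(p)$ and $f(X)$ have the same conditional means given $s$. By (1), $D_i^1-D_i^0$ equals $\Delta_i/\mu$ at $X_i=1$ and $-\Delta_i/(1-\mu)$ at $X_i=0$. Its second moment is $\Delta_i^2/\sigma^2$, and (3) applies.

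For part 3, assume $S>0$. The two conditional means of $\sum_i\Delta_iX_i$ differ by $S$. Let $f(p)$ be the probability, over the coins, that this sum exceeds their midpoint. This $f$ is multilinear. Hoeffding's (1963) inequality bounds each of its two error terms by $\exp(-2(S/2)^2/S)=e^{-S/2}$. ∎

Fix $\mu$ and a target error in $(0,1)$. If all agents have skill $\Delta$, multilinear aggregation needs $\Theta(1/\Delta^2)$ of them. The lower bound holds even for an aggregation tailored to the opinion model.

## 4 Applicability of Non-Multilinear Aggregation

The necessity part of Proposition 1 uses a requester who wants the task to fail. We now restrict attention to monotone valuations.

### 4.1 Convexity Alone is Not Sufficient

For one task, tangent lines supply the payments in Lemma 1. Collaboration creates a further obstacle.

Take one agent and two tasks, with $v(\text{run},s)=s_1s_2$ and an idle allocation as before. Use the convex aggregation $f(p)=\max\{0,2p-1\}$ for both tasks, and normalise the idle payment to zero. The type with opinions $(\frac23,\frac23)$ and stake $-\frac1{12}$ must be assigned run, since $f(\frac23)^2=\frac19$. So she expects to receive at least $\frac1{12}$.

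Her belief about $(s_1,s_2)$ is the mixture of the beliefs $(0,0)$, $(1,\frac12)$ and $(\frac12,1)$ with weights $\frac19,\frac49,\frac49$. One of these three beliefs therefore also values her contract at $\frac1{12}$ or more. All three have $\rho_1\rho_2=0$. A type with that belief and stake $-\frac1{18}$ must be assigned idle, and gains by misreporting.

### 4.2 Supporting Lines within $[0,1]$ are Sufficient

**Definition 3.** An aggregation $f$ is **supported** if for all $i$ and $p$ there is an affine map $\ell:[0,1]\to[0,1]$ with $\ell(q)\le f(q,p_{-i})$ for all $q$, and equality at $q=p_i$.

**Theorem 2.** *Supported aggregations are implementable for every monotone valuation, on any number of tasks.*

*Proof.* Fix $\tau$, $i$ and $p$, and let $\ell_j$ be the supporting map for task $j$. Put $y(q)=v\big(\tau,(\ell_j(q_j))_j\big)$. This function is multilinear and equals $v(\tau,\rho)$ at $q=p_i$. The function $v(\tau,\cdot)$ is nondecreasing on $[0,1]^J$, and every $\ell_j(q_j)$ lies in $[0,1]$. Hence $y(q)$ is at most the requester's value at the trust obtained from $(q,p_{-i})$. Lemma 1 applies. ∎

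The resulting payment is the PEV payment with each realised outcome $s_j$ replaced by $\ell_j(s_j)$.

**Theorem 3.** *The aggregation*
$$f(p)=\frac1{1+Q(p)},\qquad Q(p)=\prod_{i\in N}\Big(1-\frac{p_i-\mu}2\Big),$$
*is supported. In every opinion model with base rate $\mu$,*
$$\operatorname{err}(f)\le e^{-(1-\mu)I/2}+e^{-\mu I/4}.$$

*Proof.* Fix $i$ and $p$. Write $Q=Q(p)$ and $Q_q=Q(q,p_{-i})$, which is affine in $q$. Each factor lies between $(1+\mu)/2$ and $(2+\mu)/2$, so $0<Q_q\le2Q$. The tangent at $Q$ to the convex function $t\mapsto1/(1+t)$ gives
$$0\le\ell(q):=\frac{1+2Q-Q_q}{(1+Q)^2}\le\frac1{1+Q_q}\le1,$$
with $\ell(p_i)=f(p)$. So $f$ is supported.

Put $u_i=(p_i-\mu)/2$. Since $1-f\le Q$, equation (1) gives
$$\mathbb E_1(1-f)\le\prod_i\big(1-(1-\mu)\Delta_i/2\big)\le e^{-(1-\mu)I/2}.$$
Next, use $1/(1-u)=1+u+u^2/(1-u)$ and $1-p_i\le1-u_i$ to obtain
$$\mathbb E_0\frac1{1-u_i}=1-\frac{\mu\Delta_i}2+\mathbb E\,\frac{(1-p_i)u_i^2}{(1-\mu)(1-u_i)}\le1-\frac{\mu\Delta_i}2+\frac{\mathbb Eu_i^2}{1-\mu}=1-\frac{\mu\Delta_i}4 .$$
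Since $f\le1/Q$, it follows that $\mathbb E_0f\le e^{-\mu I/4}$. ∎

For fixed $\mu$ and target error, $O(1/\Delta)$ agents of skill $\Delta$ now suffice. By Theorem 1(1), this order is optimal even without incentive constraints.

## 5 The Optimal Exponent

We next determine how fast the error can be guaranteed to fall with $I$. Put $b=\mu/(1-\mu)$. For $\kappa\in(0,1]$, define
$$r=r(\kappa)=\frac{b\kappa}{\ln(1+b\kappa)},\qquad \Psi(\kappa)=\frac1b\Big(1+b-r-r\ln\frac{1+b}r\Big).$$
The function $r$ is increasing and satisfies $1<r<1+b$. The derivative of $b\Psi$ with respect to $r$ is $-\ln((1+b)/r)<0$. So $\Psi$ is continuous and decreasing, and $\Psi(0+)=1-\ln(1+b)/b\in(0,1)$.

**Definition 4.** The exponent $\kappa^*(\mu)$ is the unique solution in $(0,1)$ of $\kappa=\Psi(\kappa)$.

For example, $\kappa^*(1/2)\approx0.2346$ and $\kappa^*(0.9)\approx0.45$.

In this section we rescale opinions to $z_i=(p_i-\mu)/(1-\mu)\in[-b,1]$. By Section 2.2, for any function $g$,
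$$\mathbb Ez_i=0,\qquad\mathbb Ez_i^2=b\Delta_i,\qquad\mathbb E_1z_i=\Delta_i,\qquad\mathbb E_0g(z_i)=\mathbb E[(1-z_i)g(z_i)]. \tag{4}$$

### 5.1 The Exponent is Attainable

Let
$$M(p)=\prod_{i\in N}\big(1-\kappa^*(\mu)z_i\big)>0 .$$
Products of this form are the wealth processes used in testing by betting (Waudby-Smith and Ramdas 2024). They suit our purpose because they are affine in each opinion.

**Theorem 4.** *In every opinion model with base rate $\mu$,*
$$\mathbb E_1M\le e^{-\kappa^*(\mu)I}\qquad\text{and}\qquad\Pr(M<1\mid s=0)\le e^{-\kappa^*(\mu)I}.$$
*Consequently $f^*=\max\{0,1-M\}$ has error at most $2e^{-\kappa^*(\mu)I}$. It is separately convex, and implementable in the positive basic instance.*

*Proof.* Write $\kappa=\kappa^*(\mu)$. By (4), $\mathbb E_1M=\prod_i(1-\kappa\Delta_i)\le e^{-\kappa I}$.

For the second bound we use Chernoff's method. Put
$$L=\ln(1+b\kappa),\qquad t=\ln\frac{1+b}r,\qquad\gamma=\frac tL>0.$$
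Then $b\kappa=rL$ and $1+b=re^t$, so the equation $\kappa=\Psi(\kappa)$ becomes
$$L=e^t-1-t. \tag{5}$$
We claim that
$$\psi(z):=1+(\gamma\kappa-1)z-\frac\kappa bz^2-(1-z)(1-\kappa z)^{-\gamma}\ \ge0\qquad\text{on }[-b,1]. \tag{6}$$

Direct computation gives $\psi(0)=\psi'(0)=0$, and $\psi(-b)=r(e^t-t-L-1)=0$ by (5). Moreover,
$$\psi'''(z)=\gamma(\gamma+1)\kappa^2(1-\kappa z)^{-\gamma-3}\big[3(1-\kappa)-(\gamma-1)\kappa(1-z)\big].$$

We show that the bracket is nonnegative. This is clear if $\gamma\le1$. If $\gamma>1$, it suffices to check $z=-b$. Put $w=t-L>0$. After multiplication by $b/(1+b)$, the required inequality reads
$$wr\le3\big(1-e^{-w}/r\big).$$
By (5), $w=2t+1-e^t\le2\ln2-1<\frac12$. Since $L<t$,
$$1<r=\frac{e^L-1}L<\frac{e^t-1}t=1+\frac Lt<2 .$$
Therefore
$$wr<2w\le3(w-w^2/2)\le3(1-e^{-w})\le3(1-e^{-w}/r).$$
Hence $\psi'''\ge0$ on $[-b,1]$.

By Taylor's formula, $\psi(z)=z^2R(z)$ with $R(z)=\int_0^1(1-u)\psi''(uz)\,du$. The function $R$ is nondecreasing and $R(-b)=0$. This proves (6).

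Taking expectations in (6) and using (4) gives $\mathbb E_0(1-\kappa z_i)^{-\gamma}\le1-\kappa\Delta_i$. So
$$\Pr(M<1\mid s=0)\le\mathbb E_0M^{-\gamma}\le e^{-\kappa I}.$$

The error bound follows from $1-f^*\le M$ and $f^*\le\mathbf 1[M<1]$. Finally, $f^*$ is the maximum of two multilinear functions. It is therefore separately convex, and the function attaining the maximum serves as $y$ in Lemma 1. ∎

### 5.2 The Exponent is also Best Possible

The lower bound compares two opinion models in which agents occasionally learn that failure is certain. A profile without bad news in the weaker model is an average of profiles from the stronger model, some of which contain bad news. Convexity limits how differently these profiles can be treated.

**Theorem 5.** *Let $f_n$ be a separately convex aggregation for $n$ agents, for each $n$. Suppose that, for some constant $C$, we have $\operatorname{err}(f_n)\le Ce^{-\kappa I}$ for all $n$ and all opinion models with base rate $\mu$. Then $\kappa\le\kappa^*(\mu)$.*

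*Proof.* Since $\kappa^*(\mu)\in(0,1)$ and the hypothesis survives lowering $\kappa$, we may assume $0<\kappa\le1$.

For $d\in(0,1)$, define the model $B(d)$ as follows.

- If $s=1$, every agent has $z_i=d$.
- If $s=0$, each agent independently has $z_i=-b$ with probability $(1+b)d/(b+d)$, and $z_i=d$ otherwise.

The value $z_i=-b$ is the opinion $0$. The value $z_i=d$ has unconditional probability $b/(b+d)$, so $\Pr(s=1\mid z_i=d)=\mu+(1-\mu)d$. Thus the model is calibrated, and $I=nd$.

Fix reals $0<\alpha<\beta$ and an integer $k\ge1$. For large $n$, put $d=\alpha bk/n$ and $d'=\beta bk/n$. Regard $g=1-f_n$ as a function of $z$. It is nonnegative and concave in each coordinate. Let $\bar g$ be its average over the profiles with exactly $k$ coordinates equal to $-b$ and all others equal to $d'$. Write $\operatorname{Bin}(q)=\binom nkq^k(1-q)^{n-k}$.

Let $Z_1,\dots,Z_n\in\{-b,d'\}$ be independent with mean $d$, so that $\Pr(Z_i=-b)=(d'-d)/(b+d')$. Apply Jensen's inequality one coordinate at a time, and then the guarantee in $B(d)$ at $s=1$:
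$$\operatorname{Bin}\Big(\frac{d'-d}{b+d'}\Big)\,\bar g\ \le\ \mathbb Eg(Z)\ \le\ g(d,\dots,d)\ \le\ Ce^{-b\kappa\alpha k}. \tag{7}$$
The guarantee in $B(d')$ at $s=0$ gives
$$\operatorname{Bin}\Big(\frac{(1+b)d'}{b+d'}\Big)\,(1-\bar g)\ \le\ Ce^{-b\kappa\beta k}. \tag{8}$$

One of $\bar g$ and $1-\bar g$ is at least $\frac12$. Let $n\to\infty$ in (7) and (8), and write $P_k(\lambda)=e^{-\lambda k}(\lambda k)^k/k!$. The Poisson limit gives
$$\min\Big\{P_k(\beta-\alpha)\,e^{b\kappa\alpha k},\ P_k\big((1+b)\beta\big)\,e^{b\kappa\beta k}\Big\}\le2C .$$
By Stirling's formula, $k^{-1}\ln P_k(\lambda)\to H(\lambda):=1-\lambda+\ln\lambda$ as $k\to\infty$. Hence
$$\min\big\{H(\beta-\alpha)+b\kappa\alpha,\ H((1+b)\beta)+b\kappa\beta\big\}\le0. \tag{9}$$

Let $r=r(\kappa)$. Take any $\beta>1/r$ and put $\alpha=\beta-1/(1+b\kappa)$, which is positive because $r<1+b\kappa$. The first entry of (9) then equals $b\kappa\beta-\ln(1+b\kappa)>0$. So the second entry is at most zero. Letting $\beta\downarrow1/r$ gives
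$$1-\frac{1+b}r+\ln\frac{1+b}r+\frac{b\kappa}r\le0 .$$
This says $\kappa\le\Psi(\kappa)$, and therefore $\kappa\le\kappa^*(\mu)$. ∎

For comparison, let $\mu=1/2$ and drop the incentive constraint. The Bayesian test $\mathbf 1[\prod_ip_i>\prod_i(1-p_i)]$ also needs no knowledge of the opinion model. Its error is at most the affinity of the two conditional laws, which is
$$\prod_i\mathbb E\sqrt{1-z_i^2}\le\prod_i\sqrt{1-\Delta_i}\le e^{-I/2}.$$
At this base rate, truthfulness therefore costs more than half of the exponent.

## 6 Extension to General Valuations and Mechanisms

The same exponent governs mechanisms that need not compute a trust vector at all. In this wider class it is attainable for any number of tasks.

**Theorem 6.**

1. *For every known monotone valuation there is a truthful undominated mechanism such that, for all opinion models with the given base rates,*
$$\operatorname{loss}\le\sum_{j\in J}e^{-\kappa^*(\mu_j)I_j}.$$
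2. *For every known valuation, monotone or not, the same holds with the bound*
$$\sum_{j\in J}\Big(e^{-\kappa^*(\mu_j)I_j}+e^{-\kappa^*(1-\mu_j)I_j}\Big).$$
3. *Suppose truthful undominated mechanisms on a basic instance, one for each $n$, have loss at most $Ce^{-\kappa I}$ in all opinion models with base rate $\mu$, where $C$ is constant. Then $\kappa\le\kappa^*(\mu)$ for the positive instance, and $\kappa\le\kappa^*(1-\mu)$ for the negative instance.*

*Proof.* Let $M_j^1$ be the product $M$ for task $j$. Let $M_j^0$ be the corresponding product for its failure, built from the opinions $1-p_{ij}$ and the base rate $1-\mu_j$. This exchange leaves the skills unchanged.

A *guess* is a vector $a\in\{0,1,*\}^J$, where $*$ means no prediction. In part 1 we allow only guesses in $\{1,*\}^J$. Let $v_a(\tau)$ be the least value of $v(\tau,s')$ over outcome vectors $s'$ that agree with every prediction of $a$. Define
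$$W_\tau(p)=\max_a\Big[v_a(\tau)-\sum_{j:\,a_j\ne*}M_j^{a_j}\Big], \tag{10}$$
and choose an allocation maximising $W_\tau+c(\tau)$.

A maximising guess makes no prediction outside $J(\tau)$, because every $M_j^{a_j}$ is positive. Its bracket is affine in $p_i$ and serves as $y$ in Lemma 1. So the mechanism is truthful. If $\tau'$ dominates $\tau$ as in Definition 2, then $v_a(\tau')+c(\tau')>v_a(\tau)+c(\tau)$ for every $a$. So the mechanism is undominated.

Let $s$ be the actual outcome vector. In part 2, the guess $a=s$ shows that
$$v(\tau,s)-W_\tau\le\sum_jM_j^{s_j}. \tag{11}$$
In the other direction, every bracket in (10) is at most $1$. A guess with no wrong prediction has bracket at most $v(\tau,s)$. A guess with a wrong prediction at a task $j$ with $M_j^{1-s_j}\ge1$ has bracket at most $0$. Therefore
$$W_\tau-v(\tau,s)\le\sum_j\mathbf 1\big[M_j^{1-s_j}<1\big]. \tag{12}$$
By Theorem 4, the terms of (11) and (12) that involve $M_j^1$ have total expectation
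$$\mu_j\,\mathbb E[M_j^1\mid s_j=1]+(1-\mu_j)\Pr(M_j^1<1\mid s_j=0)\le e^{-\kappa^*(\mu_j)I_j}.$$
The terms that involve $M_j^0$ similarly contribute at most $e^{-\kappa^*(1-\mu_j)I_j}$. Now (2) gives part 2.

In part 1, use the guess that predicts $1$ where $s_j=1$ and nothing elsewhere. By monotonicity it has $v_a(\tau)=v(\tau,s)$. So (11) and (12) hold with all terms involving $M_j^0$ removed, which gives part 1.

For part 3, consider the positive instance and take $F$ from Lemma 2. If $s=0$, running loses at least $-\sum_ic_i$, so the worst stakes lose at least $F(p)$. If $s=1$, all stakes with $\sum_ic_i<-F(p)$ lead to idle, which loses at least $1+\sum_ic_i$. So the worst stakes lose at least $1-F(p)$. Thus
$$\operatorname{loss}\ge\min\{\mu,1-\mu\}\operatorname{err}(F),$$
and Theorem 5 applies. Exchanging success and failure gives the negative instance. ∎

### 6.1 Individual Rationality and the Size of Payments

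Suppose that the set $T_{-i}$ of allocations giving $i$ no work is nonempty, and that her true stake is nonnegative on it. This is the analogue of the condition used by Zhao et al. In Lemma 1, choose
$$h_i=\inf_q\max_{\tau\in T_{-i}}\Big[W_\tau(q,\hat p_{-i})+\sum_{k\ne i}\hat c_k(\tau)\Big].$$
Her expected utility from reporting truthfully is then nonnegative in all the mechanisms constructed above.

The outcome-dependent part $y(s)$ of an agent's payment does not grow with the crowd. In Theorem 2 it lies in $[0,1]$. In (10), the products subtracted by a maximising guess sum to at most $1$, because the guess with no predictions has a nonnegative bracket. Replacing one agent's opinions by outcomes multiplies each product by at most a constant depending on its base rate.

## 7 Discussions

### 7.1 Link to the Original Trust Model

Zhao et al. omit the proof of their corollary on trust, and its scope depends on what agents believe. Suppose everyone accepts the aggregate $\rho$ of the true opinions as the true vector of success probabilities. With multilinear valuations and truthful opponents, PEV then gives an agent the true expected welfare of the chosen allocation, minus $h_i$. The mechanism is thus ex-post truthful for *every* aggregation.

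Multilinearity becomes necessary when agents keep their own opinions, as Proposition 1 shows. Our results concern that case. We have also separated the requester's outcome-dependent valuation from the agents' outcome-independent stakes, whereas Zhao et al. let every valuation depend on outcomes.

### 7.2 When Agents Learn Reliability Rather than Outcomes

Agents may only have evidence on whether a worker is good or bad, with known success probabilities $\rho_H>\rho_L$. Let $p_{ij}$ then be the probability of the good state. Under agent $i$'s belief, $(s_j-\rho_L)/(\rho_H-\rho_L)$ has mean $p_{ij}$, so it can replace $s_j$ in the payments of Lemma 1. Expected payments remain affine in the opinion in Lemma 2. The theorems therefore carry over with the worker's state in place of the outcome.

### 7.3 Remaining Challenges

The scores (10) need not come from a single trust vector. We do not know whether an aggregation that is implementable for all monotone valuations can attain $\kappa^*$; Theorem 3 proves only a smaller exponent. The aggregations of Theorems 3 and 4 also use the base rate, which is important for forecast aggregation even without incentives (Arieli, Babichenko and Smorodinsky 2018). Finally, our lower bounds do not cover randomised mechanisms, which can score forecasts by occasionally executing unattractive allocations (Chen et al. 2014).

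## 8 Conclusions

We considered agents who act on their own calibrated, conditionally independent opinions, with known base rates. For such agents, multilinear trust needs the square of the number of opinions that statistics requires. With monotone valuations, a small change to the PEV payment admits an aggregation that needs only the optimal order. For deterministic undominated mechanisms and a known valuation, the remaining cost of truthfulness is given exactly by the exponent $\kappa^*$.
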